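# Worst-Case FIFO Delay at Unmanaged Intersections with Poisson Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total demand at an unmanaged intersection is often easier to predict than its split among the lanes. This paper asks which split causes the most delay under the first-in-first-out (FIFO) policy. We use the model of Liu and Kochenderfer, with independent Poisson flows, one temporal gap for conflicting lanes, and a smaller gap within a lane. For every conflict graph with at least one conflict, the worst case spreads the traffic evenly over a largest set of mutually conflicting lanes. This split has the lowest capacity. At every total density below that capacity, it maximizes the steady state expectation of every nondecreasing convex function of delay. Hence the worst-case expected delay has an exact formula, in which the road topology enters only through the clique number. We also identify all splits that attain this delay, and all linear admission rules that guarantee convergence.

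## I. Introduction

At an unmanaged intersection, vehicles resolve their conflicts without a signal. Liu and Kochenderfer [1], [2] modeled the resulting delay as an event-driven stochastic process on a conflict graph. They analyzed two lanes and observed, from an approximate solution, that FIFO delay grows as the two flows become more even.

On a general conflict graph, it is not clear what should replace two even flows. Loading more lanes brings in more kinds of conflict, but it also lets more vehicles cross together. Moreover, a vehicle may be held up by one that arrived several positions earlier, so the mean gap between consecutive vehicles can underestimate the load. This paper asks: *for a given road topology and total density, which split of the traffic is worst, and how much delay does it cause?*

The closest results concern two directions. Dai and Jin [3] gave a stability criterion and an upper bound on the mean delay. Cheng, Tang, Yang, and Jin [4] obtained the FIFO stability condition and delay bounds for two classes with random crossing times. They also noted that capacity is lowest for even flows. For many lanes, Wu [5] developed a graph-based capacity procedure calibrated with field data. Polling models [6], [7] treat policies that reorder vehicles.

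With equal gaps and saturated demand, FIFO becomes ballistic deposition on a graph. Braun [8] computed its growth rate for special graphs and gave a general spectral bound. We are not aware of an earlier determination of the worst-case capacity or delay on a general conflict graph, or of the distributional comparison below even for two lanes.

Let $\omega\ge2$ be the largest number of mutually conflicting lanes. For Poisson flows, with the same-lane gap smaller than the conflict gap, this paper makes three contributions:

1. The worst-case capacity is attained by even traffic on $\omega$ mutually conflicting lanes.
2. Below that capacity, the same traffic has the largest delay in the increasing convex order. This gives the exact worst-case expected delay, and we find all splits that attain it.
3. A linear limit on the lane flows guarantees convergence if and only if it does so for traffic confined to mutually conflicting lanes.

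Section II describes the model. Section III proves the results, of which Proposition 6 is the main one. Section IV discusses their consequences and limits, and Section V concludes.

## II. Traffic Model

This section recalls the FIFO model of [2]. The $K$ incoming lanes are the nodes of a conflict graph $\mathcal G$. We write $k\sim l$ if lanes $k$ and $l$ conflict, and $N_k:=\{l:l\sim k\}$. No lane conflicts with itself. A *clique* is a set of mutually conflicting lanes. The largest clique has size $\omega\ge2$, and we set
$$a:=1-1/\omega .$$

### A. Incoming Traffic

The desired passing times in the lanes are independent Poisson processes with rates $\lambda_k\ge0$. The *density* is $\lambda:=\sum_k\lambda_k>0$, and the *split* is the probability vector $p_k:=\lambda_k/\lambda$. For a set $B$ of lanes, $p(B):=\sum_{k\in B}p_k$.

Vehicles $i=1,2,\ldots$ are indexed by their desired times $t_i^o$. The intervals $x_i:=t^o_{i+1}-t^o_i$ are exponential with rate $\lambda$, the lanes $s_i$ have distribution $p$, and all these variables are independent. In the proofs, lanes with $p_k=0$ are deleted. The remaining cliques still have at most $\omega$ lanes.

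### B. Vehicle Policies

The temporal gap is $\Delta_d$ for conflicting lanes and $\Delta_s$ within a lane. We assume $0\le\Delta_s<\Delta_d$. The actual passing times are
$$\bar t_i=\max\Big\{t_i^o,\ \max_{j<i}\big(\bar t_j+\Delta(s_j,s_i)\big)\Big\},\tag{1}$$
where $\Delta(k,l)=\Delta_d$ for $k\sim l$ and $\Delta(k,k)=\Delta_s$. For distinct lanes without a conflict, there are two conventions, both mentioned in [2].

1. *FIFO* sets $\Delta(k,l)=-\infty$, so such vehicles ignore each other.
2. *Strict FIFO* sets $\Delta(k,l)=0$, so no vehicle passes before an earlier one.

The delay of vehicle $i$ is $d_i:=\bar t_i-t_i^o$. For the same arrivals, strict FIFO delays every vehicle at least as much as FIFO. Upper bounds therefore need to be proved only for strict FIFO.

### C. Steady State

Unrolling (1) gives
$$d_i=\max_{m\ge0,\ j_0<\cdots<j_m=i}\Big\{\sum_{r=1}^m\Delta(s_{j_{r-1}},s_{j_r})-(t_i^o-t^o_{j_0})\Big\}.\tag{2}$$
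Following Loynes [9], extend the sequence $(s_i,x_i)$ to all integers $i$. The pair $(s_n,d_n)$ is distributed as $s_0$ together with the maximum (2) for $i=0$, restricted to $j_0>-n$. Hence,
$$P(d_j>z\mid s_j=k)\le P(d_n>z\mid s_n=k)\quad\text{for } j\le n.\tag{3}$$
As $n\to\infty$, the restricted maxima increase to the *steady state delay* $d\in[0,\infty]$ of vehicle $0$. We say that the delay *converges* if $d<\infty$ almost surely. In that case, the stationary passing times also satisfy (1).

Under strict FIFO, $d_{i+1}\ge d_i-x_i$, so an infinite delay persists. By ergodicity, $P(d=\infty)$ is then either $0$ or $1$.

### D. Traffic on a Clique

Suppose that the split $q$ is supported on a clique. There $\Delta$ satisfies the triangle inequality, and both policies reduce to
$$d_{i+1}=\big(d_i+\Delta(s_i,s_{i+1})-x_i\big)^+.$$
The mean gap is
$$\gamma(q):=\Delta_s+(\Delta_d-\Delta_s)\Big(1-\sum_kq_k^2\Big).\tag{4}$$
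By the law of large numbers, the delay diverges if $\lambda\gamma(q)>1$.

A *balanced maximum clique* is the uniform split on a clique of size $\omega$. For this split, the successive gaps are independent copies of a variable $S$ with
$$P(S=\Delta_d)=a,\qquad P(S=\Delta_s)=1-a.$$
The delay is thus the waiting time in an M/G/1 queue with load
$$\rho:=\lambda E(S)=\lambda\big(\Delta_s+a(\Delta_d-\Delta_s)\big).$$

We use the following standard facts [10, Ch. VIII]. The waiting time converges if and only if $\rho<1$. Its limit $W$ is then a sum of $L$ independent variables with density $P(S>u)/E(S)$, $u\ge0$, where $L$ is independent of them and $P(L=m)=(1-\rho)\rho^m$. In particular,
$$P(W>0)=\rho,\qquad E(W)=\frac{\lambda E(S^2)}{2(1-\rho)},\tag{5}$$
and all moments of $W$ are finite.

Define $H(z):=P(W>z)$ for real $z$, and $b(u):=\lambda P(S>u)$ for $u\ge0$. Then $H$ is positive and nonincreasing, $\int b=\rho$, and conditioning on the first summand gives
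$$H(z)=(b*H)(z):=\int_0^{\Delta_d}b(u)H(z-u)\,du,\qquad z\ge0.\tag{6}$$

## III. Worst-Case Distribution of Delay

This section compares the delay under an arbitrary split with $W$. We first bound the conditional tails of the delay by a symmetric operator on the lanes. We then show that its norm is at most $a$, and compare the resulting inequality with (6).

For functions on the lanes, let $\langle f,g\rangle:=\sum_kp_kf(k)g(k)$ and $\|f\|^2:=\langle f,f\rangle$. Define
$$U_{kl}:=p(N_k\cup N_l),\qquad(\mathcal Af)(k):=\sum_{l\in N_k}\frac{p_lf(l)}{U_{kl}},\qquad\kappa:=\langle1,\mathcal A1\rangle.\tag{7}$$

### A. Conflicts and Convergence

For $j<i$, let $M_{ji}$ be the event that vehicles $j$ and $i$ conflict and no vehicle between them conflicts with either one. We call this a *minimal conflict*. Define
$$V_i:=\max_{j<i}\big(\bar t_j+\Delta(s_j,s_i)\big)-t^o_{i-1},$$
so that $d_i=(V_i-x_{i-1})^+$. Define also the nondecreasing function
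$$h_z(y):=(y+\Delta_d-z)^+-(y+\Delta_s-z)^+=\int_{\Delta_s}^{\Delta_d}\mathbf 1\{y>z-u\}\,du.$$

**Lemma 1 (Minimal Conflicts).** *Under strict FIFO, $V_i\ge d_{i-1}$, and for every $z$,*
$$(V_i-z)^+\le(d_{i-1}+\Delta_s-z)^++\sum_{j<i}\mathbf 1_{M_{ji}}\,h_z(\bar t_j-t^o_{i-1}).\tag{8}$$

*Proof.* The first claim holds because all gaps are nonnegative. For the same reason, the passing times are nondecreasing. Hence, vehicles that do not conflict with $i$ contribute at most $d_{i-1}+\Delta_s$ to $V_i$. If no earlier vehicle conflicts with $i$, this proves (8).

Otherwise, let $j$ be the last such vehicle and put $Y:=\bar t_j-t^o_{i-1}$. Then $Y\le d_{i-1}$ and
$$V_i\le\max\{d_{i-1}+\Delta_s,\ Y+\Delta_d\}.$$
If a vehicle between $j$ and $i$ conflicts with $j$, then $\bar t_j+\Delta_d\le\bar t_{i-1}$, so $V_i\le d_{i-1}+\Delta_s$. If none does, then $M_{ji}$ holds, and (8) follows from
$$(Y+\Delta_d-z)^+=(Y+\Delta_s-z)^++h_z(Y)\le(d_{i-1}+\Delta_s-z)^++h_z(Y).\qquad\blacksquare$$

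Fix $n\ge2$, and define three functions on the lanes:
$$\begin{aligned}F_z(k)&:=P(d_n>z\mid s_n=k),\\ \Phi_z(k)&:=E[(d_n-z)^+\mid s_n=k]=\int_z^\infty F_u(k)\,du,\\ G_z(k)&:=F_z(k)+\lambda\big(\Phi_z(k)-E(d_{n-1}-z)^+\big).\end{aligned}$$

**Lemma 2 (Tail Inequality).** *Under strict FIFO, for $z\ge0$ and in every lane,*
$$0\le G_z\le\lambda\int_0^{\Delta_s}\langle1,F_{z-u}\rangle\,du+\lambda\int_{\Delta_s}^{\Delta_d}\mathcal AF_{z-u}\,du.\tag{9}$$

*Proof.* For $x$ exponential with rate $\lambda$ and any real $y$, direct integration gives $y^+=E(y-x)^++P(x<y)/\lambda$. Since $x_{n-1}$ is independent of $(V_n,s_n)$, taking $y=V_n-z$ yields
$$E[(V_n-z)^+\mid s_n=k]=\Phi_z(k)+F_z(k)/\lambda,\qquad z\ge0.\tag{10}$$
As $d_{n-1}$ is independent of $s_n$, it follows that
$$G_z(k)=\lambda E\big[(V_n-z)^+-(d_{n-1}-z)^+\mid s_n=k\big].$$
This is nonnegative by Lemma 1. For the upper bound, we apply (8). By (3),
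$$E\big[(d_{n-1}+\Delta_s-z)^+-(d_{n-1}-z)^+\big]=\int_0^{\Delta_s}P(d_{n-1}>z-u)\,du\le\int_0^{\Delta_s}\langle1,F_{z-u}\rangle\,du.$$

In the remaining terms of (8), $\bar t_j-t^o_{n-1}\le d_j$. The pair $(s_j,d_j)$ is independent of the later lanes. Given $s_j=l\sim k=s_n$, the event $M_{jn}$ says that the $n-j-1$ intermediate lanes avoid $N_k\cup N_l$. Hence, the conditional expectation of the sum in (8) is at most
$$\sum_{l\in N_k}p_l\sum_{j<n}(1-U_{kl})^{n-j-1}E[h_z(d_j)\mid s_j=l]\le\sum_{l\in N_k}\frac{p_l}{U_{kl}}\int_{\Delta_s}^{\Delta_d}F_{z-u}(l)\,du,$$
where we used (3) and summed the geometric series. $\blacksquare$

**Lemma 3 (Norm of the Conflict Operator).** *For every split and every $f$, $\|\mathcal Af\|\le a\|f\|$. In particular, $\kappa\le a$.*

*Proof.* For $k\sim l$, let $\nu_k:=p(N_k)$ and $\sigma_{kl}:=p(N_k\setminus N_l)$. Note that $l\in N_k\setminus N_l$, so $\sigma_{kl}>0$.

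Fix a lane $k$ with $\nu_k>0$. Give each $l\in N_k$ an independent exponential clock with rate $p_l$. Select $l$ if its clock is the first to ring in $N_k\setminus N_l$, which has probability $p_l/\sigma_{kl}$. Two selected lanes must conflict, since otherwise each would ring before the other. The selected lanes therefore form a clique with $k$, and
$$\sum_{l\in N_k}\frac{p_l}{\sigma_{kl}}\le\omega-1.$$
The function $\varphi(y):=y/(1+y)$ is increasing and concave. By Jensen's inequality,
$$\sum_{l\in N_k}\frac{p_l}{\nu_k+\sigma_{kl}}=\sum_{l\in N_k}\frac{p_l}{\nu_k}\,\varphi\Big(\frac{\nu_k}{\sigma_{kl}}\Big)\le\varphi(\omega-1)=a.\tag{11}$$

Next, $U_{kl}=\nu_k+\sigma_{lk}=\nu_l+\sigma_{kl}$. Averaging the two expressions gives
$$U_{kl}=\tfrac12\big[(\nu_k+\sigma_{kl})+(\nu_l+\sigma_{lk})\big]\ge\sqrt{(\nu_k+\sigma_{kl})(\nu_l+\sigma_{lk})}.$$
By the Cauchy–Schwarz inequality over ordered pairs $k\sim l$ and (11),
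$$|\langle g,\mathcal Af\rangle|\le\Big(\sum_{k\sim l}\frac{p_kp_l\,g(k)^2}{\nu_k+\sigma_{kl}}\Big)^{1/2}\Big(\sum_{k\sim l}\frac{p_kp_l\,f(l)^2}{\nu_l+\sigma_{lk}}\Big)^{1/2}\le a\|g\|\|f\|.\qquad\blacksquare$$

**Remark 1.** The clock argument is the standard proof of the weighted Caro–Wei bound (see [11] for the unweighted case). If $U_{kl}$ is replaced by $1$, then $\kappa\le a$ becomes the Motzkin–Straus inequality [12], and the norm bound becomes a weighted form of Wilf's inequality [13]. Those inequalities account for conflicts between consecutive vehicles. Lemma 3 shows that the constant $a$ survives when minimal conflicts at all distances are included. Other refinements of these inequalities appear in [14], [15].

**Proposition 4 (Convergence).** *Under either policy,*
$$P(d>0)\le\lambda\big(\Delta_s+\kappa(\Delta_d-\Delta_s)\big)\le\rho,\tag{12}$$
*and the delay converges if the middle expression is less than $1$. At a given density, the delay converges for every split if and only if $\rho<1$.*

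*Proof.* Consider strict FIFO. Take $z=0$ in (9) and average over the lanes. We have $F_{-u}=1$ for $u>0$, and $\langle1,G_0\rangle\ge P(d_n>0)$ by (3). This bounds $P(d_n>0)$ by the middle expression in (12). Since $d$ is the increasing limit constructed in Section II-C, the bound passes to $P(d>0)$. Lemma 3 gives the second inequality.

If the bound is less than $1$, then $P(d=\infty)<1$, and hence $P(d=\infty)=0$. If $\rho\ge1$, the delay diverges for a balanced maximum clique. $\blacksquare$

For two conflicting lanes, the sufficient condition reads $2\lambda_1\lambda_2\Delta_d+(\lambda_1^2+\lambda_2^2)\Delta_s<\lambda$, in agreement with [2], [4].

### B. Comparison of Distributions

If (9) had $F_z$ in place of $G_z$, we could take norms and compare directly with (6). The difference arises because the delay of a vehicle depends on its lane, and it has no fixed sign. After squaring, however, it can be controlled by the derivative of a variance. The next lemma absorbs such a term.

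**Lemma 5 (Comparison).** *Assume $\rho<1$. Let $f:\mathbb R\to[0,1]$ be measurable with $f(z)=1$ for $z<0$, and let $v:[0,\infty)\to[0,\infty)$ be Lipschitz. Suppose that both vanish for large $z$, and that*
$$f(z)^2-v'(z)\le(b*f)(z)^2\quad\text{for almost every }z\ge0.\tag{13}$$
*Then $\int_w^\infty f\le\int_w^\infty H$ for every $w\ge0$.*

*Proof.* Let $r:=f^2/H$. By the Cauchy–Schwarz inequality and (6), for $z\ge0$,
$$(b*f)^2\le(b*H)(b*r)=H\cdot(b*r).$$
The function $g:=r-H$ is integrable and vanishes for $z<0$. Dividing (13) by $H$ and subtracting (6) gives
$$g-b*g\le v'/H\quad\text{for almost every }z\ge0.$$
Since $v\ge0$ and $1/H$ is nondecreasing, integration by parts gives
$$\int_w^\infty\frac{v'}{H}\,dz=-\frac{v(w)}{H(w)}-\int_{(w,\infty)}v\,d(1/H)\le0,\qquad w\ge0.$$

Let $J(w):=\int_w^\infty g$, which is bounded. The last two displays imply $J(w)\le(b*J)(w)\le\rho\sup J$ for $w\ge0$. For $w<0$, we have $J(w)=J(0)$. Hence $\sup J\le\rho\sup J$, so $J\le0$. Finally, $2f\le r+H$ gives $2\int_w^\infty(f-H)\le J(w)\le0$. $\blacksquare$

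**Proposition 6 (Worst-Case Distribution of Delay).** *In the model of Section II, assume $\rho<1$. Under either policy, for every split and every $w\ge0$,*
$$\Big(\sum_kp_k\,E[(d-w)^+\mid s_0=k]^2\Big)^{1/2}\le E(W-w)^+.\tag{14}$$
*Consequently, for every nondecreasing convex function $\psi$ on $[0,\infty)$,*
$$E\,\psi(d)\le E\,\psi(W).\tag{15}$$
*The same bounds hold for each vehicle at an initially empty intersection. A balanced maximum clique attains equality in (14) and (15).*

*Proof.* Consider strict FIFO and fix $n\ge2$. Define
$$f(z):=\|F_z\|,\qquad\Psi_z:=\Phi_z-\langle1,\Phi_z\rangle,\qquad v(z):=\lambda\|\Psi_z\|^2.$$
Since $0\le d_n\le(n-1)\Delta_d$, the functions $f$ and $v$ satisfy the regularity assumptions of Lemma 5. We have $\partial_z\Phi_z=-F_z$ almost everywhere, and $\langle1,\Psi_z\rangle=0$. Hence,
$$v'(z)=-2\lambda\langle F_z,\Psi_z\rangle.$$

Write $G_z=F_z+\lambda(\Psi_z+c_z)$, where $c_z:=E(d_n-z)^+-E(d_{n-1}-z)^+$. By (3), $c_z\ge0$. Expanding the square and dropping nonnegative terms gives
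$$\|G_z\|^2\ge\|F_z\|^2+2\lambda\langle F_z,\Psi_z\rangle=f(z)^2-v'(z).$$
On the other hand, $G_z\ge0$ allows us to take norms in (9). By Lemma 3 and $\langle1,F_z\rangle\le f(z)$,
$$\|G_z\|\le\lambda\int_0^{\Delta_s}f(z-u)\,du+\lambda a\int_{\Delta_s}^{\Delta_d}f(z-u)\,du=(b*f)(z).$$
Thus (13) holds, and Lemma 5 yields
$$\|\Phi_w\|\le\int_w^\infty f(z)\,dz\le\int_w^\infty H(z)\,dz=E(W-w)^+.$$
This is (14) for vehicle $n$. The case $n=1$ is trivial, and monotone convergence gives the steady state.

A mean is at most the corresponding root mean square, so $E(d-w)^+\le E(W-w)^+$. Every nondecreasing convex $\psi$ is a constant plus an integral of the functions $(y-w)^+$, $w\ge0$, against a nonnegative measure. This proves (15), and the same argument applies to $d_n$.

For a balanced maximum clique, $d$ is distributed as $W$. By symmetry, its conditional distribution is the same in every lane of the clique. $\blacksquare$

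**Corollary 7 (Worst-Case Expected Delay).** *If $\rho<1$, then under either policy,*
$$\max_pE(d)=\frac{\lambda\big[(\omega-1)\Delta_d^2+\Delta_s^2\big]}{2\big[\omega-\lambda\big((\omega-1)\Delta_d+\Delta_s\big)\big]},\qquad\min_pP(d=0)=1-\rho.\tag{16}$$

*Proof.* Combine (5), (12), and (15) with $\psi(y)=y$. A balanced maximum clique attains both values. $\blacksquare$

### C. The Worst-Case Splits

**Proposition 8 (Cases of Equality).** *Assume $\rho<1$ and consider either policy. If $\Delta_s>0$, then $E(d)=E(W)$ if and only if the split is a balanced maximum clique. If $\Delta_s=0$, equality holds if and only if the lanes that carry traffic form $\omega$ groups of share $1/\omega$ each, with two lanes conflicting exactly when they lie in different groups.*

*Proof.* Sufficiency for $\Delta_s>0$ was shown in Section II-D. For $\Delta_s=0$ and groups as stated, keep only the constraints between conflicting vehicles in (1). Two consecutive vehicles either conflict or have the same conflicting predecessors. The resulting times are therefore nondecreasing, and they satisfy the omitted constraints. They depend only on the groups, so the delay is that of a balanced maximum clique.

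Conversely, suppose $E(d)=E(W)$. Equality under FIFO implies equality under strict FIFO, so consider the stationary strict FIFO process. By (14) with $w=0$, the conditional mean delay equals $E(W)$ in every lane. By (15), $E(d^2)<\infty$.

Let $\eta(y):=((y+\Delta_d)^+)^2-((y+\Delta_s)^+)^2$. This function is nondecreasing, strictly increasing for $y\ge-\Delta_d$, and affine for $y\ge0$. The proofs of (8) and (10) apply unchanged in the steady state. Integrating (8) over $z\ge0$ gives
$$\begin{aligned}V_i^2&\le(d_{i-1}+\Delta_s)^2+\sum_{j<i}\mathbf 1_{M_{ji}}\,\eta(\bar t_j-t^o_{i-1})\\&\le(d_{i-1}+\Delta_s)^2+\sum_{j<i}\mathbf 1_{M_{ji}}\,\eta(d_j).\end{aligned}\tag{17}$$
Integrating (10) gives $E(V_i^2)=E(d^2)+2E(d)/\lambda$. Take expectations in (17), sum the geometric series as in Lemma 2, and cancel $E(d^2)$. The result is
$$2E(W)/\lambda\le2\Delta_sE(W)+\Delta_s^2+\kappa\,\eta(E(W)).$$
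By (5), this is an equality when $\kappa$ is replaced by $a$. Since $\kappa\le a$, we conclude that $\kappa=a$ and that both inequalities in (17) are almost surely equalities.

Suppose that $k\sim l$ and that some lane $m$ conflicts with neither. On the event $(s_{i-2},s_{i-1},s_i)=(k,m,l)$, the event $M_{i-2,i}$ holds and $\bar t_{i-2}-t^o_{i-1}<d_{i-2}$. The second inequality in (17) is then strict, which is a contradiction. Hence, absence of conflict is an equivalence relation. It has at most $\omega$ classes, which we take as the groups.

Now $U_{kl}=1$ for all $k\sim l$, so $1-\kappa$ is the sum of the squared shares of the groups. Thus $\kappa=a$ forces $\omega$ groups of equal share.

Finally, let $\Delta_s>0$ and suppose that a group contains distinct lanes $k$ and $l$. Choose $m$ in another group. On the event $(s_{i-2},s_{i-1},s_i)=(m,k,l)$, we have $\bar t_{i-1}\ge\bar t_{i-2}+\Delta_d$, and so $V_i=d_{i-1}$. The first inequality in (17) is then strict. Hence, every group is a single lane. $\blacksquare$

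### D. Linear Admission Rules

A limit on the total density treats all lanes alike. More generally, an operator may impose $\sum_kc_k\lambda_k<1$ with lane costs $c_k\ge0$. The following lemma reduces such rules to cliques as well.

**Lemma 9 (Clique Decomposition).** *Every split is a convex combination $p=\sum_Q\mu_Qq^Q$ of splits supported on cliques, such that*
$$\Delta_s+\kappa(\Delta_d-\Delta_s)\le\sum_Q\mu_Q\,\gamma(q^Q).\tag{18}$$

*Proof.* For a nonempty clique $I$, let $\nu_I:=p(\bigcap_{k\in I}N_k)$, and write $I+l$ for $I\cup\{l\}$. Grow a random clique by adding a common neighbor $l$ with probability $p_l/\nu_I$, and repeat until the clique is maximal.

Fix a maximal clique $Q$. For nonempty $I\subseteq Q$, let $R_I>0$ be $\prod_{k\in I}p_k$ times the probability that growth from $I$ ends at $Q$. Conditioning on the first step gives
$$\nu_IR_I=\sum_{l\in Q\setminus I}R_{I+l},\tag{19}$$
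where both sides are zero if $I=Q$. We claim that
$$R_{I+l}\le(\nu_I-\nu_{I+l})R_I\quad\text{for }l\in Q\setminus I.\tag{20}$$
The quantity $\delta:=\nu_I-\nu_{I+l}$ is the share of lanes that conflict with all of $I$ but not with $l$. It cannot increase when $I$ grows. By (19) and downward induction on $|I|$,
$$\nu_{I+l}R_{I+l}=\sum_{m\in Q\setminus(I+l)}R_{I+m+l}\le\delta\sum_{m\in Q\setminus(I+l)}R_{I+m}=\delta(\nu_IR_I-R_{I+l}).$$
The sums are empty in the base case. Since $\nu_{I+l}+\delta=\nu_I>0$, this proves (20).

Set $\mu_Q:=\sum_{k\in Q}R_k$ and $q^Q_k:=R_k/\mu_Q$ for $k\in Q$. Suppose $|Q|\ge2$, fix $k\in Q$, and let $y_l:=R_{kl}/R_l$ for $l\in Q\setminus\{k\}$. By (20),
$$U_{kl}=\nu_k+\nu_l-\nu_{kl}\ge\nu_k+y_l.$$
By (19), the mean of the $y_l$ with weights $R_l$ is $\bar y=\nu_kR_k/(\mu_Q-R_k)$. Jensen's inequality gives
$$\sum_{l\in Q\setminus\{k\}}\frac{R_{kl}}{U_{kl}}\le\sum_{l\in Q\setminus\{k\}}\frac{R_l\,y_l}{\nu_k+y_l}\le(\mu_Q-R_k)\frac{\bar y}{\nu_k+\bar y}=\mu_Q\,q_k^Q(1-q_k^Q).$$
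For $|Q|=1$, the first and last expressions are both zero.

Summed over the maximal cliques $Q\supseteq I$, the numbers $R_I$ add up to $\prod_{k\in I}p_k$. Hence $\sum_Q\mu_Qq^Q=p$ and $\sum_Q\mu_Q=1$. Summing the last display over $k$ and $Q$ gives $\kappa\le\sum_Q\mu_Q\big(1-\sum_k(q_k^Q)^2\big)$, which is (18). $\blacksquare$

**Proposition 10 (Safe Admission Rules).** *Let $c_k\ge0$. Under either policy, the delay converges for every demand with $\sum_kc_k\lambda_k<1$ if and only if*
$$\gamma(q)\le\sum_kc_kq_k\quad\text{for every split }q\text{ supported on a clique}.\tag{21}$$

*Proof.* If (21) fails at $q$, choose $\lambda$ with $\lambda\sum_kc_kq_k<1<\lambda\gamma(q)$. This demand is admitted, and its delay diverges. If (21) holds, Lemma 9 gives $\lambda(\Delta_s+\kappa(\Delta_d-\Delta_s))\le\sum_kc_k\lambda_k$ for every demand, and Proposition 4 applies. $\blacksquare$

## IV. Analysis

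This section describes how the worst case depends on the density, the topology, the passing order, and the temporal gaps.

### A. Delay and Traffic Density

By Proposition 4, the capacity that can be guaranteed without knowing the split is
$$\lambda^*=\frac{\omega}{(\omega-1)\Delta_d+\Delta_s}.$$
By Corollary 7, the expected delay is at most $D>0$ for every split if and only if
$$\lambda\le\frac{2D}{E(S^2)+2D\,E(S)}.$$
Table I gives an example.

**Table I.** Exact worst cases for $\Delta_d=2$ s and $\Delta_s=1$ s. The last two columns use $\lambda=0.5\ \mathrm{s}^{-1}$.

| $\omega$ | $\lambda^*$ [$\mathrm{s}^{-1}$] | $\min_pP(d=0)$ | $\max_pE(d)$ [s] |
|---|---|---|---|
| 2 | 2/3 | 1/4 | 2.5 |
| 3 | 3/5 | 1/6 | 4.5 |
| 4 | 4/7 | 1/8 | 6.5 |

Proposition 6 also controls long delays. A balanced maximum clique maximizes $E(d^m)$ for all $m\ge1$ and $E(e^{\theta d})$ for all $\theta>0$. It also maximizes the mean of the most delayed fraction $\epsilon$ of vehicles, since this mean equals $\min_{w\ge0}\{w+E(d-w)^+/\epsilon\}$.

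### B. Delay and Road Topology

Adding lanes or conflicts leaves the worst case unchanged unless it creates a larger clique. In particular, an intersection with $\omega=2$ has the same worst case as a two-lane merge. This holds even if its lanes cannot be divided into two conflict-free groups.

Lanes outside the largest cliques can be admitted more generously. Let $\omega_k$ be the size of the largest clique containing lane $k$. A split $q$ on a clique $Q$ satisfies $\sum_kq_k^2\ge1/|Q|\ge\sum_kq_k/\omega_k$. By Proposition 10, the delay converges whenever
$$\sum_k\lambda_k\Big(\Delta_d-\frac{\Delta_d-\Delta_s}{\omega_k}\Big)<1.$$
This condition is a queueing counterpart of the localized Turán inequality of Adak and Chandran [14].

### C. Delay and Passing Order

FIFO and strict FIFO have the same worst case. Letting a vehicle pass earlier vehicles with which it has no conflict does not improve any of the guarantees in Table I.

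For a particular split, conflicts between nonconsecutive vehicles do matter. Consider strict FIFO with $\Delta_s=0$ and even traffic on a five-cycle. Consecutive vehicles conflict with probability $2/5$, which would suggest a capacity of $2.5/\Delta_d$.

Divide the vehicles greedily into maximal conflict-free runs. The first vehicles of successive runs pass at least $\Delta_d$ apart. By symmetry, the run lengths are independent and identically distributed. There are $5\cdot2^j-5$ conflict-free lane sequences of length $j$, so the mean run length is
$$\sum_{j\ge1}\frac{5\cdot2^j-5}{5^j}=\frac{25}{12}.$$
The delay therefore diverges for $\lambda>25/(12\Delta_d)$, which is close to the guarantee $\lambda^*=2/\Delta_d$.

### D. Delay and Temporal Gap

By (2), delay is monotone in the gaps. Our upper bounds thus remain valid for gaps that depend on the pair of lanes, provided that $\Delta_d$ bounds the conflict gaps and $\Delta_s$ bounds the same-lane gaps. They need not be attained in that case.

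In the model of Section II, $1/\lambda^*$ equals the largest mean gap between consecutive vehicles over all splits, where distinct lanes without a conflict have gap zero. This identity fails for general symmetric gaps. Represent four lanes by unit vectors $e_k$ at $0^\circ$, $60^\circ$, $120^\circ$, and $240^\circ$, and use $\Delta(k,l)=|e_k-e_l|^2$ in (1). The mean consecutive gap is $2-2|\sum_kp_ke_k|^2\le2$, with equality at $p=(1/6,1/4,1/6,5/12)$.

However, $\Delta(1,3)=3$ exceeds $\Delta(1,2)+\Delta(2,3)=2$. In (2), skip each even-indexed vehicle that lies in the middle of the lane pattern $(1,2,3)$ or $(3,2,1)$. At this split, the chain gains $p_1p_2p_3=1/144$ per vehicle on average. The delay therefore diverges for some $\lambda<1/2$.

## V. Conclusion

This paper determined the worst split of Poisson traffic at a FIFO intersection with an arbitrary conflict graph having $\omega\ge2$ and gaps $0\le\Delta_s<\Delta_d$. Even traffic on a largest clique minimizes the capacity. Below that capacity, it maximizes the delay in the increasing convex order. The worst-case delay is therefore described by one M/G/1 queue, and linear admission rules can be checked on cliques alone.

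We have not shown that $P(d>z)\le P(W>z)$ for every $z>0$, and this stronger comparison remains open. Other open directions are the worst-case delay for non-Poisson arrivals and the worst split for pair-dependent gaps.
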